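# Sample Compression for Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A transport problem between continuous distributions on $\mathbb R^d$ has to be made finite before it can be solved, usually by replacing each marginal with $n$ random points. Genevay et al. (2019) showed that an entropic penalty makes the resulting error $O(n^{-1/2})$, because the dual maximizers lie in a Sobolev space of order above $d/2$. Ambrosio, Bergh, Freidling and Streck carried this argument over to penalties whose conjugate is smooth and strongly convex on the relevant range. That hypothesis fails for quadratic and Tsallis penalties once the optimal plan is sparse. For these penalties the rate $n^{-1/2}$ has since been obtained by other methods.

This leaves the underlying question open. How many points are needed to represent a distribution for regularized transport, if they may be selected and weighted but the other marginal is not yet known? We prove the following, for a fixed regularization parameter.

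* **Upper bound (Theorem 5.4).** Let $d\ge2$. Let the marginals have bounded densities and compact supports, one of them connected, and let the cost be smooth with invertible mixed Hessian. For a class of penalties containing every Tsallis entropy with $q>1$, two samples of size $N$ can be compressed separately to $n$ weighted points each, with expected error
$$O\big(N^{-1/2}+n^{-1-\theta/d}\big)$$
for an explicit $\theta>0$. Thus $o(\sqrt N)$ points retain the parametric accuracy.
* **The optimal exponent (Theorem 6.1).** For the quadratic cost and $1<q\le2$, the bound holds with $\theta=\frac32+\frac1{q-1}$. For $d\ge3$ this is optimal up to logarithms, near every such pair of marginals whose plan has a free boundary point where the densities are locally bounded below. The lower bound applies to all encodings of a marginal. For quadratic regularization the rate is $n^{-1-5/(2d)}$.

The upper bound rests on a regularity estimate (Proposition 4.1). If one marginal has an $L^2$ density, the potential of the other has more than $d/2$ derivatives in $L^2$, even when the conjugate is not twice differentiable. Our constants depend on $d$ and on the regularization parameter. We do not claim optimality for other costs or for $q>2$.

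Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 proves the regularity estimate, Sections 5 and 6 the upper and lower bounds, and Section 7 describes the computation.

## 2 Regularized Optimal Transport

All marginals are probability measures on a fixed closed ball $B_0\subset\mathbb R^d$. The cost $c\in C^\infty(\mathbb R^d\times\mathbb R^d)$ satisfies $\det\nabla_x\nabla_yc\ne0$ everywhere, and $\varepsilon>0$ is fixed. Following Di Marino and Gerolin (2020), set
$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\inf_{\pi}\int c\,d\pi+\varepsilon\int\Phi\Big(\frac{d\pi}{d(\alpha\otimes\beta)}\Big)d(\alpha\otimes\beta),$$
where $\pi\ll\alpha\otimes\beta$ ranges over couplings. Let $\Psi(t)=\sup_{z\ge0}(tz-\Phi(z))$ and $\psi(t)=\Psi'(t/\varepsilon)$.

**Assumption 2.1.** The function $\Phi:[0,\infty)\to\mathbb R$ is continuous and superlinear, is $C^2$ with $\Phi''>0$ on $(0,\infty)$, and satisfies $\Phi(1)=\Phi'(1)=0$. For some $k>0$:

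(A1) On each bounded interval, $\psi(t)-\psi(t-r)\le Cr(1+\psi'(t))$ for almost every $t$ and all $0<r\le1$.

(A2) For each $\zeta\in C_c^\infty(\mathbb R)$, $\int_{|\tau|\ge\lambda}|\widehat{\zeta\psi}(\tau)|\,d\tau\le C\lambda^{-k}$ for $\lambda\ge1$.

This assumption is in force throughout. Note that $\psi$ is continuous and nondecreasing, $\psi(0)=1$, and $\psi'=1/(\varepsilon\Phi''\circ\psi)$ where $\psi>0$.

**Example 2.2 (Tsallis entropy).** For $q>1$ and $\Phi(z)=\frac{z^q-1-q(z-1)}{q(q-1)}$, we have $\psi(t)=(1+t/(k\varepsilon))_+^k$ with $k=1/(q-1)$. Condition (A2) holds with this $k$, since $\widehat{\zeta\psi}(\tau)=O(|\tau|^{-k-1})$. Condition (A1) is clear for $k\ge1$. For $k<1$ it follows from $t^k-(t-r)_+^k\le rt^{k-1}$, $t>0$.

**Example 2.3.** If $\Phi''$ is bounded away from zero near $0$, then $\psi$ is locally Lipschitz, and (A1) and (A2) hold with $k=1/2$. For the classical entropy they hold with every $k$.

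**Theorem 2.4 (Dual formulation; González-Sanz, Nutz and Stromme 2026, Proposition 2.3).** *We have*
$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\max_{u,v}\iint\big(u(x)+v(y)-\Gamma(x,y)\big)\,d\alpha\,d\beta,\qquad \Gamma=\varepsilon\Psi\Big(\frac{u+v-c}{\varepsilon}\Big).$$
*For maximizers $u,v$, the optimal plan has density $\rho=\psi(u+v-c)$. The maximizers have continuous versions on $\mathbb R^d$ with*
$$\int\rho(x,y)\,d\beta(y)=1\quad\text{for all }x,\qquad\int\rho(x,y)\,d\alpha(x)=1\quad\text{for all }y.\tag{1}$$

We use these versions, with $u(0)=0$. By (1), $u$ is Lipschitz on any ball $B$ with constant $\sup_{B\times B_0}|\nabla_xc|$, and likewise for $v$. Both are bounded on balls, uniformly in the marginals.

Define the first variations $U=u-\int\Gamma\,d\beta$ and $V=v-\int\Gamma\,d\alpha$. By (1), $U(x)$ is the maximum of $t-\varepsilon\int\Psi((t+v-c)/\varepsilon)\,d\beta$, attained only at $t=u(x)$. Hence
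$$\nabla U(x)=\int\nabla_xc(x,y)\,\rho(x,y)\,d\beta(y).\tag{2}$$
If $U'$ belongs to $(\alpha',\beta)$, testing each dual problem with the maximizers of the other gives
$$\int U\,d(\alpha'-\alpha)\le\mathrm{OT}_\varepsilon(\alpha',\beta)-\mathrm{OT}_\varepsilon(\alpha,\beta)\le\int U'\,d(\alpha'-\alpha).\tag{3}$$

**Definition 2.5.** The *model case* is $c=\frac12|x-y|^2$ with a Tsallis entropy, $1<q\le2$. Put
$$(\kappa,\delta)=(k+\tfrac12,\,k\varepsilon)\ \text{ in the model case},\qquad(\kappa,\delta)=(k,0)\ \text{ otherwise},$$
and set $s=d/2+\kappa$ and $\varphi=\delta+u+v-c$. In the model case, $\rho=(\varphi/\delta)_+^k$ and $\Gamma=\frac{\delta}{k+1}((\varphi/\delta)_+^{k+1}-1)$, and $\{\varphi=0\}$ is the *free boundary*.

**Notation.** Fix an integer $\ell>s+1$. Constants in $\lesssim$ may depend on $d,c,\Phi,k,\varepsilon,\ell$, the balls involved and the stated density bounds.

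Let $\Delta_\xi^j$ be the $j$-th difference with step $\xi$. For $0<a<\ell$, the local Besov space $\mathcal B^a$ consists of the $w\in L^2_{\rm loc}$ with $\|\Delta_\xi^{\ell+1}w\|_{L^2(B)}\lesssim|\xi|^a$ for $|\xi|\le1$ on every ball $B$. Let $P_h$ be the orthogonal projection onto functions that are polynomials of degree less than $\ell$ on each cube of a grid of mesh $h\le1$.

We use three standard facts (Triebel 1983; DeVore and Popov 1988). First, $\mathcal B^a\subset H^{a'}_{\rm loc}$ for $a'<a$. Second, $\nabla w\in\mathcal B^s$ implies $w\in\mathcal B^{s+1}$. Third,
$$\|(I-P_h)w\|_{L^2(B)}\lesssim h^a\qquad(w\in\mathcal B^a).\tag{4}$$

## 3 Sample Complexity for Independent Points

Write $\hat\alpha_N,\hat\beta_N$ for the empirical measures of two independent i.i.d. samples of size $N$.

**Theorem 3.1 (González-Sanz, Nutz and Stromme 2026, Corollary 3.2 and Proposition 3.3).** *In the setting above,*
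$$\mathbb E|\mathrm{OT}_\varepsilon(\hat\alpha_N,\hat\beta_N)-\mathrm{OT}_\varepsilon(\alpha,\beta)|\lesssim N^{-1/2}.$$

See also González-Sanz, Eckstein and Nutz (2025) and Yang and Zhang (2025). The central limit theorems in these papers show that independent points generally do no better. Stability in the Wasserstein distance $W_1$ (Bayraktar, Eckstein and Zhang 2022) applies to any choice of points, but gives only $n^{-1/d}$.

For the classical entropy, Kokot and Luedtke (2025) use the smoothness of the problem to obtain very small coresets. Beugnot et al. (2021) and Jacobs and Phillips (2026) compress samples to approximate unregularized transport. For sparse plans, González-Sanz, del Barrio and Nutz (2025) prove $C^{1,1}$ regularity of the quadratically regularized potentials. Gvalani and Koch (2026) and Cheng, Koch and Xiao (2026) obtain second derivative bounds that are uniform in $\varepsilon$.

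We take a different approach to regularity and read (1) as an equation for a Radon transform of $\beta$. Such transforms gain a number of $L^2$ derivatives proportional to the dimension (Hörmander 1973; Phong and Stein 1986). The same effect appears in the approximation of zonoids (Bourgain, Lindenstrauss and Milman 1989). Here there are two additional difficulties: the potential is defined implicitly, and the transform itself depends on the rough potentials.

## 4 Regularity of the Maximizers

**Proposition 4.1.** *Let $\beta$ have a density in $L^2$, and let $\alpha$ be arbitrary. Then $u\in\mathcal B^{d/2+\kappa}$ and $U\in\mathcal B^{d/2+\kappa+1}$. The bounds depend on the marginals only through $\|\beta\|_{L^2}$.*

Together with (3), this gives
$$|\mathrm{OT}_\varepsilon(\alpha,\beta)-\mathrm{OT}_\varepsilon(\alpha',\beta)|\lesssim\|\alpha-\alpha'\|_{H^{-a}}\qquad(0<a<s+1)$$
for all $\alpha,\alpha'$. The range includes the exponent $\lfloor d/2\rfloor+1$ of the reproducing kernel space used by Ambrosio et al.

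The proof takes four lemmas. Define
$$(F,H)(x,t)=\int\big(1,\nabla_xc(x,y)\big)\,\psi\big(t+v(y)-c(x,y)\big)\,d\beta(y),$$
so that $F(x,u(x))=1$ and $H(x,u(x))=\nabla U(x)$. Fix a ball $B$, and let $B'$ be the concentric ball with radius larger by one. Given $r_0\in(0,\frac12]$, let $\mathcal W$ consist of the functions
$$w(x)=(1-a)u(x+\xi)+a\,u(x+\xi')+\sigma,\qquad a\in[0,1],\quad|\xi|,|\xi'|,|\sigma|\le r_0.$$
Put $\|E\|_*=\sup_{w\in\mathcal W}\|E(\cdot,w(\cdot))\|_{L^2(B')}$.

**Lemma 4.2.** *Suppose that for every $h\in(0,1]$ there is a smooth $S$ on $\mathbb R^{d+1}$ with*
$$\|(F,H)-S\|_*+h^\ell\|D^\ell S\|_*\lesssim h^s.\tag{5}$$
*Then $\|\Delta_\xi^{\ell+1}(u,\nabla U)\|_{L^2(B)}\lesssim|\xi|^s$ for $|\xi|\le1$.*

*Proof.* Append the coordinate $t$ to $H$ and to $S$. It then suffices to treat $H(x,u(x))$. Let $L\ge1$ bound $|\nabla_xc|$ on $B'\times B_0$, and set $h=2L(\ell+1)|\xi|$. By boundedness we may assume $h\le r_0/M$, where $M$ is a large power of two fixed below.

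*Step 1: monotonicity.* Write $(x,t)\preceq(x',t')$ if $t'-t\ge L|x'-x|$. The integrand of $F$ is monotone for this order. So, within distance $r_0$ of the graph of $u$ over $B$,
$$z\preceq z'\ \Longrightarrow\ F(z)\le F(z'),\quad|H(z')-H(z)|\lesssim F(z')-F(z)+|z'-z|.\tag{6}$$
Fix $x\in B$, let $e=(0,1)\in\mathbb R^d\times\mathbb R$, and put
$$z_j=(x+j\xi,u(x+j\xi))\quad(0\le j\le\ell+1),\qquad p=\frac{F(z_0+he)-F(z_0-he)}{2h}.$$
Since $\rho(x,\cdot)$ is bounded with mean one, it is at least $\frac12$ on a set of $\beta$-measure $\gtrsim1$. On that set $\psi'\gtrsim1$ for the arguments between $z_0$ and $z_0+he$. Hence $p\gtrsim1$.

For $h\le r\le r_0$ and almost every $t'\in[t,t+h]$, (A1) gives
$$\psi(t)-\psi(t-r)\le\psi(t')-\psi(t'-2r)\lesssim r(1+\psi'(t')).$$
Averaging in $t'$ and integrating against $\beta$, we obtain
$$F(z_0)-F(z_0-re)\lesssim rp.\tag{7}$$
Let $D(x)$ be the norm of the $(\ell+1)$-th difference of the sequence $H(z_j)$. Since $z_0-he\preceq z_j\preceq z_0+he$, (6) gives $D(x)\lesssim hp$.

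*Step 2: a majorant.* Let $(T_F,T_H)$ be the Taylor polynomial of $S$ at $z_0$ of degree $\ell-1$, and let $R=|F-T_F|+|H-T_H|$. Set
$$\eta(x)=h^{\ell+1}+\sum_\pm R(z_0\pm he)+\sum_jR(z_j)+\sum_{r=2^ih\le r_0,\ i\ge0}\Big(\frac hr\Big)^{\ell+1}\operatorname*{avg}_{B(z_0,r)}R.$$
Fix a vector $\zeta$ with $|\zeta|\le r$, where $h\le r\le r_0$. As $x$ varies, each point of the segment from $z_0$ to $z_0+\zeta$ traces a graph in $\mathcal W$. Taylor's formula and (5) therefore give
$$\|R(z_0+\zeta)\|_{L^2(B)}\lesssim(r/h)^\ell h^s.$$
The same argument applies to the segments from $z_0$ to $z_j$, which have length at most $h$. By Minkowski's inequality, $\|\eta\|_{L^2(B)}\lesssim h^s$.

*Step 3: $D\lesssim\eta$.* If $hp\le M^\ell\eta$, this follows from Step 1. Otherwise let $r$ be the largest number $2^ih\le r_0$ with $(r/h)^\ell\eta\le hp$. Then $r\ge Mh$, and the average of $R$ over $B(z_0,r)$ is at most $rp$.

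Every $z$ in the ball $B(z_0-re/2,\,r/(4L))$ satisfies $z_0-re\preceq z\preceq z_0$. On this ball, (6) and (7) give $|F-1|+|H-H(z_0)|\lesssim rp$. By equivalence of norms on polynomials,
$$A(\zeta)=\frac{T_F(z_0+r\zeta)-1}{rp},\qquad A'(\zeta)=\frac{T_H(z_0+r\zeta)-H(z_0)}{rp}$$
have coefficients bounded independently of $M$. Since $\eta\le M^{-\ell}hp$, the definition of $p$ gives $A(0)=O(1/M)$ and $\partial_tA(0)=1+O(1/M)$.

For $M$ large, the inverse function theorem now yields $A'(y,t)=\Theta(y,A(y,t))$ on a fixed neighbourhood of $0$. The derivatives of $\Theta$ up to order $\ell+1$ are uniformly bounded on a fixed ball about $0$. As $F(z_j)=1$, we have $|A((z_j-z_0)/r)|\le\eta/(rp)$. Therefore
$$H(z_j)=H(z_0)+rp\,\Theta(j\xi/r,0)+O(\eta),\qquad D(x)\lesssim\eta+hp\,(h/r)^\ell.$$
If $2r\le r_0$, the last term is at most $2^\ell\eta$ by maximality of $r$. If $2r>r_0$, boundedness of $F$ gives
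$$p\le2\,\partial_tT_F(z_0)\lesssim\operatorname*{avg}_{B(z_0,r)}|T_F|\lesssim h^{-\ell-1}\eta,$$
and again $D\lesssim\eta$. □

**Lemma 4.3.** *If $\beta\in L^2$, then (5) holds with exponent $d/2+k$.*

*Proof.* Replace $\psi$ by $\psi_0=\zeta\psi$, with $\zeta=1$ on all arguments that occur. Fourier inversion gives
$$(F,H)(x,t)=\frac1{2\pi}\int\hat\psi_0(\tau)e^{i\tau t}\int e^{-i\tau c(x,y)}(1,\nabla_xc)\,e^{i\tau v(y)}\beta(y)\,dy\,d\tau.$$
Hörmander's (1973) theorem states that if the mixed Hessian of $c$ is invertible, the operator with kernel $e^{-i\tau c}a$, $a\in C_c^\infty$, has $L^2$ norm $O((1+|\tau|)^{-d/2})$. Apply it to $e^{i\tau v}\beta$, whose norm is $\|\beta\|_2$ whatever $v$ is.

Let $S$ be the part of the integral with $|\tau|\le1/h$. Each derivative costs at most a factor $1+|\tau|$. The left side of (5) is thus at most a constant times
$$\int_{|\tau|>1/h}|\hat\psi_0|\,|\tau|^{-d/2}d\tau+h^\ell\int_{|\tau|\le1/h}|\hat\psi_0|\,(1+|\tau|)^{\ell-d/2}d\tau,$$
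which is $O(h^{d/2+k})$ by (A2). □

The model case needs another half derivative. For the rest of this section we replace its cost by $-x\cdot y$. This changes $u,v,U$ by quadratic polynomials and leaves $\varphi$ unchanged.

**Lemma 4.4.** *In the model case:*

(i) *$u$ and $v$ are concave and globally Lipschitz. Moreover $\max_{y\in B_0}\varphi(x,y)\ge\delta$ for every $x$, and symmetrically.*

(ii) *For every ball $B$, $x\in B$ and $|\sigma|\le\delta/2$, the set $\{y\in B:|\varphi(x,y)-\sigma|\le r\}$ has volume $O(r)$.*

(iii) *If $\beta\in L^2$, then $u\in C^{1,a}_{\rm loc}$ for some $a=a(k)\in(0,1]$, with uniform bounds.*

*Proof.* Since $k\ge1$, $F$ is convex, and the hypograph of $u$ is $\{F\le1\}$. The same argument applies to $v$. The rest of (i) follows from (1).

For (ii), take $r\le\delta/4$ and use polar coordinates about a point of $B_0$ where $\varphi(x,\cdot)\ge\delta$. By concavity, the radial derivative is below a fixed negative constant wherever $\varphi\le3\delta/4$ in $B$.

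For (iii), $\nabla F$ is Hölder if $k>1$. If $k=1$, then
$$\nabla F=\delta^{-1}\int(y,1)\mathbf 1_{\{\delta+t+v(y)+x\cdot y>0\}}\,d\beta(y).$$
This is $\frac12$-Hölder near the graph of $u$, by (ii) and Cauchy–Schwarz. Since $\partial_tF\gtrsim1$ on the graph, the implicit function theorem applies. □

The gap in (i) replaces the curvature condition in the theory of smooth Radon transforms. We exploit it with a multiplier argument for star-shaped domains, in the spirit of Morawetz (1961).

**Lemma 4.5.** *Let $f,g$ be concave and Lipschitz on $\mathbb R^d$, with one of them in $C^{1,a}_{\rm loc}$. Suppose that $\phi=x\cdot y+f(x)+g(y)$ satisfies $\sup_y\phi\ge\delta'$ for every $x$ and $\sup_x\phi\ge\delta'$ for every $y$, where $\delta'>0$. If $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$, then the operator with kernel $\chi(\lambda\phi)$ has norm $O(\lambda^{-(d+1)/2})$ on $L^2(B)$, for every ball $B$ and $\lambda\ge1$. The constant depends on $f,g$ only through the stated bounds.*

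*Proof.* By transposition, assume $g\in C^{1,a}_{\rm loc}$. It suffices to treat inputs $b$ supported in a ball $B(y_0,\varrho)$, with $\varrho$ small and independent of $\lambda$.

At $x'=-\nabla g(y_0)$, the concave function $\phi(x',\cdot)$ is maximal at $y_0$, so $\phi(x',y_0)\ge\delta'$. Move the origin of $x$ to $x'$, subtract from $g$ its tangent at $y_0$, and absorb the constant into $f$. Then cut $g$ off outside $B(y_0,2\varrho)$. This leaves $\phi$ unchanged for $y\in\operatorname{supp}b$, and now
$$f(0)\ge\delta',\qquad\|g\|_{C^{1,a/2}(\mathbb R^d)}\lesssim\varrho^{a/2}.$$

Take a Schwartz function $\vartheta$ with compact spectrum and $|\vartheta|\ge1$ on the translated ball. For $z=(x,t)$ set
$$W(z)=\vartheta(x)\int\chi\big(\lambda(t+x\cdot y+g(y))\big)b(y)\,dy.$$
Then
$$\hat W(\xi,\tau)=\lambda^{-1}\hat\chi(\tau/\lambda)\int\hat\vartheta(\xi-\tau y)e^{i\tau g(y)}b(y)\,dy.$$
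So $W$ is a Schwartz function with spectrum in a ball of radius $O(\lambda)$. By Young's inequality, $\|W\|_2\lesssim\nu:=\lambda^{-(d+1)/2}\|b\|_2$.

Let $G(\xi,\tau)=\tau g(\xi/\tau)\zeta(\tau)$, where $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ is real and equals one on $\operatorname{supp}\hat\chi$. Let $T$ be the self-adjoint Fourier multiplier with symbol $\lambda G(\cdot/\lambda)$.

Apply $\xi\cdot\nabla_\xi+\tau\partial_\tau$ to $\hat W$. Derivatives of $\hat\chi$ and $\hat\vartheta$ give terms of norm $O(\nu)$. The exponential gives the factor $i\tau g(y)$, which is $i\tau g(\xi/\tau)+O(1)$ on the support of the integrand. Hence
$$\|z\cdot\nabla W+iTW\|_2\lesssim\nu.\tag{8}$$

Define
$$\Sigma_r=\{|t-f(x)|<r\},\qquad m=\sup_{r>0}\frac1r\int_{\Sigma_r}|W|^2<\infty.$$
For $r\le\delta'/2$, let $\omega$ be $(t-f(x))/r$ truncated to $[-1,1]$. Concavity gives $f(x)-x\cdot\nabla f(x)\ge f(0)$ almost everywhere, so $z\cdot\nabla\omega\ge\frac{\delta'}{2r}\mathbf 1_{\Sigma_r}$. Pair the function in (8) with $\omega W$, take real parts and integrate by parts:
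$$\frac1r\int_{\Sigma_r}|W|^2\lesssim\nu^2+|\langle[T,\omega]W,W\rangle|.\tag{9}$$

A Littlewood–Paley decomposition of $G\in C^{1,a/2}$ writes $T=\sum_{j\ge0}T_j$. The convolution kernel of $T_j$ is supported in the ball of radius $r_j=2^{j+1}/\lambda$, and
$$\|T_j\|\lesssim\varrho^{a/2}\lambda\,2^{-j(1+a/2)}.$$
Tile space by cubes of side $r_j$, and subtract a constant from $\omega$ on each pair of neighbouring cubes. This shows $\|[T_j,\omega]\|\lesssim\|T_j\|\min(1,r_j/r)$. The kernel of this commutator vanishes unless both variables lie in $\Sigma_{r+Cr_j}$. Therefore
$$|\langle[T,\omega]W,W\rangle|\lesssim\sum_j\|T_j\|\min(1,r_j/r)(r+r_j)\,m\lesssim\varrho^{a/2}m.$$
For $r>\delta'/2$, the left side of (9) is trivially $O(\nu^2)$. So $m\lesssim\nu^2+\varrho^{a/2}m$, and $m\lesssim\nu^2$ for small $\varrho$.

Finally, the bound on the spectrum gives $|W|^2\lesssim|W|^2*\lambda^{d+1}(1+\lambda|\cdot|)^{-d-3}$. Since $f$ is Lipschitz,
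$$\int|W(x,f(x))|^2dx\lesssim\int\frac{\lambda|W(z)|^2}{(1+\lambda|t-f(x)|)^2}\,dz\lesssim m.\qquad\square$$

*Proof of Proposition 4.1.* Outside the model case, combine Lemmas 4.2 and 4.3.

For the model case, recall that for $\gamma>0$ the Fourier transform of $t_+^\gamma$ is a nonzero multiple of $(i\tau)^{-\gamma-1}$ away from $0$. A dyadic partition of unity thus gives
$$t_+^\gamma=g_0(t)+\sum_{\lambda=1,2,4,\dots}\lambda^{-\gamma}\chi(\lambda t),\tag{10}$$
with $g_0$ smooth, $\chi$ real and $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. Insert this into $(F,H)$ with $\gamma=k$. Let $S$ collect $g_0$ and the terms with $\lambda\le1/h$.

Choose $r_0$ so that $|w-u|\le\delta/2$ on $\mathbb R^d$ for all $w\in\mathcal W$. By Lemma 4.4, Lemma 4.5 applies uniformly to $f=w+\delta$ and $g=v$, with $\delta'=\delta/2$. Apply it to $\chi$ and $\chi^{(\ell)}$, with inputs equal to $\beta$ times monomials in $y$. The left side of (5) is then at most a constant times
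$$\sum_{\lambda>1/h}\lambda^{-s}+h^\ell\sum_{\lambda\le1/h}\lambda^{\ell-s}\lesssim h^s.$$
Lemma 4.2 completes the proof. □

## 5 Sample Complexity for Compressed Measures

Let $d\ge2$. Fix $\alpha_*,\beta_*$ with bounded densities and with $\operatorname{supp}\alpha_*$ connected. Put
$$\mathcal N=\{(\alpha,\beta):\ \tfrac12\alpha_*\le\alpha\le2\alpha_*,\ \ \tfrac12\beta_*\le\beta\le2\beta_*\}.$$
Constants may now depend on $\alpha_*,\beta_*$, but are uniform over $(\alpha,\beta)\in\mathcal N$. Norms $\|\cdot\|_p$ refer to Lebesgue measure on the union of the grid cubes meeting $B_0$.

**Lemma 5.1.** *Uniformly for $x$ in a ball, and symmetrically in the two variables,*
$$\|(I-P_h)\rho(x,\cdot)\|_2\lesssim h^\kappa,\qquad\|(I-P_h)\Gamma(x,\cdot)\|_2\lesssim h^{\kappa+1}.$$
*In the model case, let $\Gamma_{\le\Lambda}$ be obtained from $\Gamma$ by dropping the terms $\lambda>\Lambda$ in (10). For $1\le\Lambda\le1/h$,*
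$$\|(I-P_h)\Gamma_{\le\Lambda}(x,\cdot)\|_2\lesssim h^s+h^\ell\Lambda^{\ell-\kappa-1}.\tag{11}$$

*Proof.* Fix $x$ and regard $\varphi$ as a function of $y$. Both $\rho$ and $\Gamma$ have the form $g(\varphi)$. On any fixed bounded interval, $g=g_0+\sum_{\lambda\text{ dyadic}}g_\lambda$, with $g_0$ smooth and
$$|g_\lambda^{(r)}(t)|\lesssim\lambda^{r-\gamma}(1+\lambda|t|)^{-j}.$$
Here $\gamma=k$ for $\rho$ and $\gamma=k+1$ for $\Gamma$. In the model case $j=1$, by (10). Otherwise $j=0$, and we use the dyadic Fourier pieces from (A2) and their primitives.

Put $\mu=\gamma+j/2\le s$. We must prove the bound $h^\mu$. If $\gamma<1$, then $j=0$ and $g$ is $\gamma$-Hölder, which suffices. So let $\gamma\ge1$. Using Lemma 4.4(ii) when $j=1$, the terms with $\lambda>1/h$ contribute $O(h^\mu)$.

By Proposition 4.1, $\varphi\in\mathcal B^s$, and $\varphi$ is Lipschitz. Cutting it off in space and then smoothly at frequency $1/h$ gives a smooth $\varphi_h$ with
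$$\|\varphi-\varphi_h\|_\infty\lesssim h,\qquad\|\varphi-\varphi_h\|_2\lesssim h^s,\qquad\|D^a\varphi_h\|_{\frac{2(\ell-1)}{a-1}}\lesssim h^{(s-\ell)\frac{a-1}{\ell-1}}\quad(1\le a\le\ell).$$
The intermediate cases follow from $a=1$ and $a=\ell$ by the Gagliardo–Nirenberg inequality.

Let $G=g_0+\sum_{\lambda\le\Lambda}g_\lambda$ with $1\le\Lambda\le1/h$. For $2\le r\le\ell$ and $p=2(\ell-1)/(r-1)$,
$$\|G^{(r)}(\varphi_h)\|_p\lesssim\sum_{\lambda\le\Lambda}\lambda^{r-\gamma-j/p}\lesssim\Lambda^{(\ell-\mu)\frac{r-1}{\ell-1}}.$$
We used Lemma 4.4(ii) again when $j=1$, and the inequality $r-\gamma\le(\ell-\gamma)\frac{r-1}{\ell-1}$.

The terms of $D^\ell(G\circ\varphi_h)$ are $G^{(r)}(\varphi_h)\prod_{i=1}^rD^{a_i}\varphi_h$ with $\sum a_i=\ell$. By Hölder's inequality, those with $r\ge2$ have $L^2$ norm $O(\Lambda^{\ell-\mu}+h^{s-\ell})$. Polynomial approximation on each cube now gives
$$\|(I-P_h)G(\varphi)\|_2\lesssim(1+\sup|G'|)\,h^s+h^\ell\Lambda^{\ell-\mu}.$$
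If $\gamma>1$, then $\sup|G'|\lesssim1$, which proves (11). If $\gamma=1$, then $\sup|G'|\lesssim1/h$ and $s\ge\mu+1$. Taking $\Lambda=1/h$ proves the remaining claims. □

The next lemma is a quadratic error bound. Related bounds are derived from the dual problem in González-Sanz and Nutz (2026) and González-Sanz, Nutz and Stromme (2026). We argue by repairing the primal plan.

**Lemma 5.2.** *There is $r_1>0$ with the following property. If $\alpha',\beta'$ are supported in $\operatorname{supp}\alpha$ and $\operatorname{supp}\beta$, and $W_1(\alpha,\alpha')+W_1(\beta,\beta')\le r_1$, then*
$$\mathrm{OT}_\varepsilon(\alpha',\beta')-\mathrm{OT}_\varepsilon(\alpha,\beta)=\int U\,d(\alpha'-\alpha)+\int V\,d(\beta'-\beta)-\iint\Gamma\,d(\alpha'-\alpha)\,d(\beta'-\beta)+\mathcal R.$$
*Here $0\le\mathcal R\lesssim\int e^2d\alpha'+\int e'^2d\beta'$, where $e=\int\rho\,d(\beta'-\beta)$ and $e'=\int\rho\,d(\alpha'-\alpha)$.*

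*Proof.* The identity defines $\mathcal R=\mathrm{OT}_\varepsilon(\alpha',\beta')-\iint(u+v-\Gamma)\,d\alpha'd\beta'$, which is nonnegative by duality.

The densities $\rho$ are equicontinuous. So we can fix finite covers of the two supports, by nonempty relatively open sets, such that $\rho$ oscillates by at most $\frac12$ on each product. List the products $A_i\times A_i'$ on which $\rho\ge\frac12$. By (1), every member of both covers occurs.

Join $i$ and $j$ if $A_i\cap A_j\ne\emptyset$. This graph is connected because $\operatorname{supp}\alpha$ is. For small $r_1$, the $\alpha'$-masses of these intersections and the $\beta'$-masses of the $A_i'$ are bounded below.

Split $e=\sum e_i$ and $e'=\sum e_i'$ into disjointly supported pieces on $A_i$ and $A_i'$. By (1), $\int e\,d\alpha'=\int e'\,d\beta'$. Transferring multiples of $\mathbf 1_{A_i\cap A_j}$ between the $e_i$ along a spanning tree, we can therefore arrange that $\int e_i\,d\alpha'=\int e_i'\,d\beta'=:m_i$ for every $i$. With $a_i=\mathbf 1_{A_i}/\alpha'(A_i)$ and $a_i'=\mathbf 1_{A_i'}/\beta'(A_i')$, put
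$$\Xi=\sum_i\big(e_i\otimes a_i'+a_i\otimes e_i'-m_i\,a_i\otimes a_i'\big).$$
Then $\int\Xi\,d\beta'=e$, $\int\Xi\,d\alpha'=e'$, and
$$|\Xi(x,y)|\lesssim|e(x)|+|e'(y)|+\|e\|_{L^1(\alpha')}+\|e'\|_{L^1(\beta')}.$$
For small $r_1$, equicontinuity gives $|\Xi|\le\frac14$. Also $\Xi=0$ where $\rho<\frac12$. So $\rho'=\rho-\Xi$ is the density of a coupling of $\alpha'$ and $\beta'$.

Fenchel's equality at $\rho$ and Taylor's formula for $\Phi$ on a compact subset of $(0,\infty)$ give
$$c\rho'+\varepsilon\Phi(\rho')=(u+v)\rho'-\Gamma+O(\Xi^2).$$
Integrating against $\alpha'\otimes\beta'$ yields $\mathcal R\lesssim\iint\Xi^2\,d\alpha'd\beta'$. □

We compress by classical unbiased moment matching (Haber 1969; Deville and Tillé 2004). Let $J$ be the dimension of the space of polynomials of degree less than $\ell$.

Given a finite measure $\nu$ on a cube, consider the nonnegative measures on $\operatorname{supp}\nu$ with the same integrals of these polynomials. They form a compact convex set. Its extreme points are supported on at most $J$ points, since the moment vectors of $J+1$ disjoint pieces of a measure are linearly dependent. By Choquet's theorem, some random extreme point has mean $\nu$.

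Apply this independently to the restriction of $\hat\alpha_N$ to each cube of a grid of mesh $h$, and call the result $\alpha_{N,h}$. We allow $N=\infty$, with $\hat\alpha_\infty=\alpha$. Then $\alpha_{N,h}$ is a probability measure with $O(h^{-d})$ atoms and mean $\alpha$.

**Lemma 5.3.** *For bounded measurable $w$,*
$$\mathbb E\Big(\int w\,d(\alpha_{N,h}-\alpha)\Big)^2\lesssim N^{-1}\|w\|_2^2+h^d\|(I-P_h)w\|_2^2.$$

*Proof.* Sampling contributes $N^{-1}\operatorname{Var}_\alpha w$. Compression integrates $P_hw$ exactly. With $\tilde w=(I-P_h)w$, independence and Cauchy–Schwarz bound the conditional variance by $\sum_Q\hat\alpha_N(Q)\int_Q\tilde w^2d\hat\alpha_N$. The mean of this sum is at most $\sum_Q(\alpha(Q)+N^{-1})\int_Q\tilde w^2d\alpha$. Now use that $\alpha$ has a bounded density. □

**Theorem 5.4.** *Let $d\ge2$, let $c$ and $\Phi$ be as in Section 2, and let $(\alpha,\beta)\in\mathcal N$. For large $n$, choose $h\asymp n^{-1/d}$ so that the independent compressions $\alpha_{N,h},\beta_{N,h}$ have at most $n$ atoms each. Then, for $1\le N\le\infty$,*
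$$\mathbb E\big|\mathrm{OT}_\varepsilon(\alpha_{N,h},\beta_{N,h})-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|\lesssim N^{-1/2}+n^{-1-\theta/d},\qquad\theta=\min(2\kappa,\kappa+1).$$
*In the model case, $\theta=\frac32+\frac1{q-1}$.*

*Proof.* Compression moves mass by at most $\sqrt d\,h$. Chebyshev's inequality on a fixed fine partition then shows that the $W_1$ hypothesis of Lemma 5.2 fails with probability $O(1/N)$. The costs are bounded, so this event contributes $O(1/N)$. It remains to estimate the terms of that lemma.

By Proposition 4.1, (4) and Lemma 5.3, the two linear terms have mean absolute value
$$\lesssim N^{-1/2}+h^{d/2}h^{s+1}=N^{-1/2}+h^{d+\kappa+1}.$$

For the bilinear term, condition on $\alpha_{N,h}$ and apply Lemma 5.3 for $\beta$ to $w(y)=\int\Gamma(x,y)\,d(\alpha_{N,h}-\alpha)(x)$. A second application, in the variable $x$, and Lemma 5.1 give
$$\mathbb E\|(I-P_h)w\|_2^2\lesssim(N^{-1}+h^d)h^{2\kappa+2}.$$
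So the bilinear term has second moment $O(N^{-1}+h^{2d+2\kappa+2})$.

Finally, by independence and Lemmas 5.1 and 5.3,
$$\mathbb E\int e^2\,d\alpha_{N,h}=\int\mathbb Ee^2\,d\alpha\lesssim N^{-1}+h^{d+2\kappa},$$
and likewise for $e'$. □

## 6 Optimality of the Rate

A *$b$-bit scheme* maps $\alpha$ to one of $2^b$ messages, without access to $\beta$. It then estimates $\mathrm{OT}_\varepsilon(\alpha,\beta)$ from the message and complete knowledge of $\beta$. Both steps may use shared randomness and unlimited computation.

**Theorem 6.1.** *Consider the model case with $d\ge3$, and let $\mathcal N$ be as in Section 5. Suppose that the free boundary of $(\alpha_*,\beta_*)$ contains a point $(x_0,y_0)$ such that the two densities are bounded away from zero near $x_0$ and $y_0$. Let $\theta=\frac32+\frac1{q-1}$. Then every $b$-bit scheme, $b\ge1$, satisfies*
$$\sup_{(\alpha,\beta)\in\mathcal N}\mathbb E\big|\text{estimate}-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|\gtrsim b^{-1-\theta/d}.$$
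*In particular, let $\alpha_n,\beta_n$ be random probability measures on $B_0$ with at most $n\ge2$ atoms, constructed from $\alpha$ alone and from $\beta$ alone. Then*
$$\sup_{(\alpha,\beta)\in\mathcal N}\mathbb E\big|\mathrm{OT}_\varepsilon(\alpha_n,\beta_n)-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|\gtrsim(n\log n)^{-1-\theta/d}.$$

**Example 6.2.** The hypothesis holds for two uniform distributions on the unit cube whenever $\varepsilon<(q-1)/4$. Otherwise $\varphi\ge0$ on the product of the cubes. By (1) and Jensen's inequality, the concave function $\varphi(x,\cdot)$ then has mean at most $\delta$, and hence maximum at most $(d+1)\delta$. But
$$\varphi(x,y)+\varphi(x',y')-\varphi(x,y')-\varphi(x',y)=(x-x')\cdot(y-y')$$
can equal $d$. This forces $\delta\ge\frac14$.

The proof hides a bilinear form in two sign vectors inside the transport cost, as in lower bounds for the gap Hamming problem (Indyk and Woodruff 2003).

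*Proof of Theorem 6.1.* All potentials refer to $(\alpha_*,\beta_*)$. Note that $\theta=\kappa+1<2\kappa$.

*Step 1: perturbations.* Take a smooth radial function $a\ne0$, supported in $(-\frac12,\frac12)^d$ and orthogonal to the polynomials of degree less than $\ell$. A high power of the Laplacian of a radial bump will do. Let $x_i$ and $y_j$ be the centres of the cubes of two grids of mesh $h$ that lie in small fixed balls about $x_0$ and $y_0$. Put $a_i=a((\cdot-x_i)/h)$ and $a_j'=a((\cdot-y_j)/h)$. For independent uniform sign vectors $\sigma,\tau$, set
$$\alpha_\sigma=\alpha_*+\sum_i\sigma_ia_i,\qquad\beta_\tau=\beta_*+\sum_j\tau_ja_j'.$$
If $\|a\|_\infty$ is small, these pairs lie in $\mathcal N$, at $W_1$ distance $O(h)$ from $(\alpha_*,\beta_*)$. For small $h$, Lemma 5.2 gives
$$\mathrm{OT}_\varepsilon(\alpha_\sigma,\beta_\tau)=A(\sigma)+A'(\tau)-\sigma^{\mathsf T}K\tau+\mathcal R,\qquad K_{ij}=\iint\Gamma\,a_i\,a_j'\,dx\,dy,\tag{12}$$
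with affine functions $A,A'$. By Bessel's inequality and Lemma 5.1,
$$\mathbb Ee(x)^2=\sum_j\Big(\int\rho(x,y)a_j'(y)\,dy\Big)^2\lesssim h^{d+2\kappa}.$$
The same holds for $e'$, so $\mathbb E\mathcal R=o(h^{d+\theta})$.

*Step 2: $K$ is large.* By Lemma 4.4, $\varphi$ is $C^1$. Its partial gradients $p=\nabla_x\varphi(x_0,y_0)$ and $p'=\nabla_y\varphi(x_0,y_0)$ are nonzero, since $\varphi$ is separately concave and $0$ is not its maximum in either variable. Consider
$$m(t)=\iint(t+p\cdot x+p'\cdot y)_+^{k+1}a(x)a(y)\,dx\,dy.$$
Away from $0$, its Fourier transform is a nonzero multiple of $(i\omega)^{-k-2}\hat a(\omega p)\hat a(\omega p')$. Since $\hat a$ is radial and analytic, $m(t_0)\ne0$ for some $t_0$.

Take the two balls and $c_1>0$ small. By continuity, for small $h$,
$$|\varphi(x_i,y_j)-t_0h|\le c_1h\quad\Longrightarrow\quad|K_{ij}|\gtrsim h^{2d+k+1}.$$
The points of the product of the balls satisfying the inequality on the left have volume $\gtrsim h$. Averaging over translations of the grids, we may choose the grids so that $\gtrsim h^{1-2d}$ pairs of centres satisfy it. Hence the Hilbert–Schmidt norm obeys
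$$\|K\|_{\rm HS}\gtrsim h^{d+k+3/2}=h^{d+\theta}.\tag{13}$$

*Step 3: $K$ is spread over many directions.* Write $K=K_0+K_1$, where $K_0$ comes from $\Gamma_{\le\Lambda}$ and $\Lambda=\eta/h$. By (11) and Bessel's inequality,
$$\|K_0\|_{\rm HS}\lesssim h^{d+\theta}\big(h^{d/2-1}+\eta^{\ell-\theta}\big).$$
Since $d\ge3$, we can fix $\eta\in(0,1)$ so that $\|K_0\|_{\rm HS}\le\frac1{20}\|K\|_{\rm HS}$ for small $h$. Lemma 4.5 and (13) give
$$\|K_1\|_{\rm op}\lesssim h^d\sum_{\lambda>\Lambda}\lambda^{-k-1-(d+1)/2}\lesssim h^{d/2}\|K_1\|_{\rm HS}.$$

Fix a sign vector $\sigma'$. The function $Z(\sigma)=|K_1^{\mathsf T}(\sigma-\sigma')|$ is convex and $\|K_1\|_{\rm op}$-Lipschitz, and $\mathbb EZ^2\ge\|K_1\|_{\rm HS}^2$. Talagrand's (1988) inequality says that a convex $L$-Lipschitz function of independent uniform signs deviates from its median by more than $r$ with probability at most $4e^{-r^2/(16L^2)}$. The median of $Z$ is therefore at least $\|K_1\|_{\rm HS}-C\|K_1\|_{\rm op}$. For small $h$ it follows that
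$$\mathbb P\big(Z\le\tfrac12\|K_1\|_{\rm HS}\big)\le4e^{-c_2h^{-d}},\tag{14}$$
with $c_2>0$ independent of $\sigma'$.

*Step 4: indistinguishable inputs.* It suffices to bound the average error $\mathcal E$ over $(\sigma,\tau)$ for each fixed value of the shared randomness. The message then partitions the vectors $\sigma$ into at most $2^b$ cells.

Draw $\sigma'$ uniformly, and draw $\sigma$ uniformly from the cell of $\sigma'$. Both are uniformly distributed. Given $\sigma'$, the event in (14) has probability at most $4e^{-c_2h^{-d}}$ divided by the probability of the cell. Summing over cells bounds its total probability by $2^{b+2}e^{-c_2h^{-d}}$. This is at most $\frac12$ if $h^{-d}=Cb$ with $C$ large. Thus
$$\mathbb E|K^{\mathsf T}(\sigma-\sigma')|\ge\tfrac14\|K_1\|_{\rm HS}-2\|K_0\|_{\rm HS}\ge\tfrac18\|K\|_{\rm HS}.$$
The scheme returns the same answer for $(\sigma,\tau)$ and $(\sigma',\tau)$. By (12), the symmetry of $\tau$ and Khintchine's inequality,
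$$2\mathcal E\ge\mathbb E|(\sigma-\sigma')^{\mathsf T}K\tau|-2\,\mathbb E\mathcal R\gtrsim h^{d+\theta}\asymp b^{-1-\theta/d}.$$

For the last assertion, $\mathrm{OT}_\varepsilon$ is $W_1$-Lipschitz in $\alpha$ by (2) and (3). Round the atoms and weights of $\alpha_n$ to a sufficiently high power of $1/n$. This changes the cost negligibly and produces a scheme with $O(n\log n)$ bits. □

## 7 Computation of the Compressed Measures

For finite $N$, the compression can be done in one pass.

**Algorithm 7.1.** Insert the observations into their grid cubes one at a time, each with weight $1/N$. Whenever a cube holds $J+1$ atoms:

1. Find a nonzero signed weighting of these atoms that annihilates the polynomials of degree less than $\ell$.
2. Move the weights along this vector or its negative until one of them vanishes. Choose between the two directions at random, so that the expected move is zero.

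The output has the three properties used in Lemma 5.3: exact moments in each cube, the correct mean, and conditional independence across cubes. For fixed $d$ and $\ell$, the algorithm takes $O(N)$ arithmetic operations. It does not use $c$, $\varepsilon$ or the other marginal.

Under the assumptions of Theorem 5.4, the choice
$$n\asymp N^{\frac{d}{2(d+\theta)}}$$
keeps the error at $O(N^{-1/2})$. The remaining transport problem has $O(N^{d/(d+\theta)})=o(N)$ cost entries, in place of $N^2$. Under the assumptions of Theorem 6.1, no separate compression of the two samples achieves this accuracy uniformly over $\mathcal N$ with a smaller power of $N$.

## References

Ambrosio, V., B. Bergh, T. Freidling and L. Streck (n.d.). "Sample Complexity for Regularized Optimal Transport". University of Cambridge.

Bayraktar, E., S. Eckstein and X. Zhang (2022). "Stability and Sample Complexity of Divergence Regularized Optimal Transport". arXiv:2212.00367.

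Beugnot, G., A. Genevay, K. Greenewald and J. Solomon (2021). "Improving Approximate Optimal Transport Distances using Quantization". arXiv:2102.12731.

Bourgain, J., J. Lindenstrauss and V. Milman (1989). "Approximation of zonoids by zonotopes". *Acta Math.* 162.

Cheng, X., L. Koch and H. Xiao (2026). "Global regularity and sparsity for regularised optimal transport". arXiv:2610.01928.

Deville, J.-C. and Y. Tillé (2004). "Efficient balanced sampling: the cube method". *Biometrika* 91.

DeVore, R. and V. Popov (1988). "Interpolation of Besov spaces". *Trans. Amer. Math. Soc.* 305.

Di Marino, S. and A. Gerolin (2020). "Optimal Transport losses and Sinkhorn algorithm with general convex regularization". Preprint.

Genevay, A., L. Chizat, F. Bach, M. Cuturi and G. Peyré (2019). "Sample Complexity of Sinkhorn Divergences". *PMLR* 89.

González-Sanz, A., E. del Barrio and M. Nutz (2025). "Sample Complexity of Quadratically Regularized Optimal Transport". arXiv:2511.09807.

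González-Sanz, A., S. Eckstein and M. Nutz (2025). "Sparse Regularized Optimal Transport without Curse of Dimensionality". arXiv:2505.04721.

González-Sanz, A. and M. Nutz (2026). "Stability of Quadratically Regularized Optimal Transport". arXiv:2605.27883.

González-Sanz, A., M. Nutz and A. J. Stromme (2026). "Finite-sample bounds for regularized optimal transport". arXiv:2606.25947.

Gvalani, R. S. and L. Koch (2026). "Sparsity and uniform regularity for regularised optimal transport". arXiv:2601.05130.

Haber, S. (1969). "Stochastic quadrature formulas". *Math. Comp.* 23.

Hörmander, L. (1973). "Oscillatory integrals and multipliers on $FL^p$". *Ark. Mat.* 11.

Indyk, P. and D. Woodruff (2003). "Tight lower bounds for the distinct elements problem". *FOCS*.

Jacobs, P. M. and J. M. Phillips (2026). "Optimizing Computational-Statistical Runtime for Wasserstein Distance Estimation". arXiv:2605.20122.

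Kokot, A. and A. Luedtke (2025). "Coreset selection for the Sinkhorn divergence and generic smooth divergences". Preprint.

Morawetz, C. S. (1961). "The decay of solutions of the exterior initial-boundary value problem for the wave equation". *Comm. Pure Appl. Math.* 14.

Phong, D. H. and E. M. Stein (1986). "Hilbert integrals, singular integrals, and Radon transforms I". *Acta Math.* 157.

Talagrand, M. (1988). "An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities". *Proc. Amer. Math. Soc.* 104.

Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.

Yang, J. and Y. Zhang (2025). "General Divergence Regularized Optimal Transport: Sample Complexity and Central Limit Theorems". arXiv:2510.02489.
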